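# Minmax-distance lines under mixed gauges: the maximum number of optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** A center line of $n\ge 3$ non-collinear points in the plane minimizes the largest distance to these points, each of which may use its own gauge. We determine how many center lines there can be when the gauges are smooth and any two of them differ by a factor of at most $\lambda$. For norms the maximum is $n$ if $\lambda=1$, it is $\lfloor n^2/3\rfloor$ if $1<\lambda\le 2$, and it is $\lfloor 3n^2/8\rfloor$ if $\lambda>2$. For possibly asymmetric gauges the same holds with the threshold $2$ replaced by $(1+\sqrt7)/2$. Without smoothness these are the maximum numbers of connected components of the set of center lines. It follows that, once $\lambda>1$, a deterministic exact method that sees the gauges only by evaluating their duals needs quadratically many evaluations in the worst case. We also show that the line transversals to $n\ge2$ possibly overlapping compact convex sets in the plane form at most $\lfloor 3n^2/8\rfloor$ connected components, and that this bound is attained.

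**Keywords** Center line · Mixed gauges · Line transversal · Turán's theorem

**Mathematics Subject Classification (2020)** 90C47 · 90B85 · 52A35 · 05C35

## 1 Introduction

A basic problem in the location of extensive facilities asks for a line minimizing the largest distance to a finite set $A$ of points in the plane. Such *center lines* have been studied for Euclidean distances [7, 10] and for general norms [9, 13]. Plastria and Carrizosa [12] allowed each point to measure distance with its own gauge. They proved, in any dimension $d$, that some center hyperplane is at maximum distance from $d+1$ points, and that all center hyperplanes are so when the gauges are smooth. They also showed by examples that mixed norms lose some of the geometry of a common norm.

The problem is not convex and may have several optimal solutions. When all $n$ points use the same smooth gauge, each center line is parallel to an edge of the convex hull of $A$, so there are at most $n$ of them. What becomes of this number when the gauges differ, and how does it depend on how much they differ? We have not found this question in the literature. It bears directly on enumerative methods, since a candidate list that contains every optimum must be at least that long.

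Put
$$\lambda^*=2\ \text{ for norms},\qquad \lambda^*=\frac{1+\sqrt7}{2}\approx1.823\ \text{ for general gauges.}$$
We show that for $n\ge3$ non-collinear points, with smooth norms or gauges that are within a factor $\lambda$ of each other, the largest possible number of center lines is
$$M(n,\lambda)=\begin{cases} n&\text{if }\lambda=1,\\ \lfloor n^2/3\rfloor&\text{if }1<\lambda\le\lambda^*,\\ \lfloor 3n^2/8\rfloor&\text{if }\lambda>\lambda^*.\end{cases}\tag{1}$$
Thus an arbitrarily small difference between the norms makes the maximum quadratic, and it changes only once more after that.

Center lines are the common transversals of a family of balls, which links the question to geometric transversal theory [2, 6]. The line transversals to $n\ge2$ pairwise disjoint compact convex sets in the plane form at most $2n-2$ connected components [4], and those to $n$ segments form at most $n$ [1, 3]. Our balls may overlap and may have any shape. For such families we find that the exact bound is $\lfloor 3n^2/8\rfloor$.

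Section 2 fixes notation and attaches a graph to a family of convex sets. In Sect. 3 we bound the cliques of this graph, which gives the upper bounds in (1), and we construct instances attaining them. The relation to earlier work is detailed in Sect. 3.5. Section 4 contains the result on transversals.

## 2 Gauge distances, center lines and transversals

For $u\in\mathbb R^2\setminus\{0\}$ and $\beta\in\mathbb R$ let $H(u,\beta)=\{x:\langle u;x\rangle=\beta\}$. A compact convex set $B$ with the origin in its interior is the unit ball of the gauge $\gamma(x)=\min\{t\ge0:x\in tB\}$, which is a norm when $B=-B$. The dual gauge is $\gamma^\circ(u)=\max_{x\in B}\langle u;x\rangle$. A gauge is smooth if and only if the unit ball of its dual is strictly convex. In that case $\gamma^\circ$ is not linear on any cone with non-empty interior.

By [11], the distance $d_\gamma(a,H)=\min_{x\in H}\gamma(x-a)$ satisfies
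$$d_\gamma(a,H(u,\beta))=\max\left\{\frac{\beta-\langle u;a\rangle}{\gamma^\circ(u)},\ \frac{\langle u;a\rangle-\beta}{\gamma^\circ(-u)}\right\}.\tag{2}$$

An *instance* consists of a set $A$ of $n$ distinct points and a gauge $\gamma_a$, with unit ball $B_a$, for each $a\in A$. Any weights are absorbed in the gauges. A *center line* is a line $H(u,\beta)$ minimizing
$$\Psi(u,\beta)=\max_{a\in A}d_{\gamma_a}(a,H(u,\beta)).$$
The minimum is attained [12, Theorem 2], and we denote it by $z^*$.

**Assumption 1** The set $A$ is not contained in a line. Hence $n\ge3$ and $z^*>0$.

The *distortion* of the instance is
$$\max_{a,b\in A}\ \max_{x\ne0}\frac{\gamma_a(x)}{\gamma_b(x)}=\max_{a,b\in A}\ \max_{u\ne0}\frac{\gamma_a^\circ(u)}{\gamma_b^\circ(u)}.$$
It equals $1$ exactly when all the gauges coincide.

Consider now any family $K_1,\dots,K_n$ of non-empty compact convex sets in the plane. A *transversal* is a line meeting all of them. With
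$$L_i(u)=\min_{x\in K_i}\langle u;x\rangle,\qquad U_i(u)=\max_{x\in K_i}\langle u;x\rangle,$$
the line $H(u,\beta)$ is a transversal if and only if
$$\max_iL_i(u)\le\beta\le\min_jU_j(u).\tag{3}$$

On the unit circle $\mathbb S$ define
$$S_{ij}=\{u\in\mathbb S: L_i(u)>U_j(u)\}.$$
This set is non-empty exactly when $K_i\cap K_j=\emptyset$. It is then an open arc, because $L_i-U_j$ is concave and positively homogeneous. Moreover $S_{ji}=-S_{ij}$ is disjoint from $S_{ij}$. Let $I_{ij}=I_{ji}$ be the image of $S_{ij}$ in the circle $\mathbb P=\mathbb S/\{\pm1\}$ of unoriented normal directions.

A graph on $\{1,\dots,n\}$ is a *separation graph* of the family if the arcs $I_{ij}$ corresponding to its edges are non-empty and pairwise disjoint.

**Lemma 1** *The connected components of the set of transversals correspond bijectively to those of $Z=\mathbb P\setminus\bigcup_{i,j}I_{ij}$. If their number is $c\ge2$, the family has a separation graph with $c$ edges.*

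*Proof* By (3), sending a transversal to its normal direction maps a compact set continuously onto $Z$, with connected fibres. This gives the bijection. If $c\ge2$, the union of the $I_{ij}$ is neither empty nor all of $\mathbb P$. Its components then alternate around the circle with those of $Z$, so there are $c$ of them. Choose one non-empty $I_{ij}$ in each, and take the chosen pairs as edges. $\square$

The *optimal balls* of an instance are the sets $K_a=a+z^*B_a$. Writing $h_a=z^*\gamma_a^\circ$, we have
$$L_a(u)=\langle u;a\rangle-h_a(-u),\qquad U_a(u)=\langle u;a\rangle+h_a(u).\tag{4}$$

**Lemma 2**

1. *The center lines are the transversals of the optimal balls, and no two of them are parallel.*
2. *If all gauges are smooth, each component of the set of center lines is a single line.*

*Proof* 1. By (2) and (4), condition (3) says that $\Psi(u,\beta)\le z^*$. A line strictly between two parallel transversals would satisfy (3) strictly, giving $\Psi<z^*$.

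2. Otherwise $Z$ contains a non-degenerate arc. By part 1 we have $\max_aL_a=\min_bU_b$ on this arc, so it is covered by the finitely many closed sets $\{L_a=U_b\}$. One of these contains a non-degenerate subarc. On the cone over that subarc, $h_a(-u)+h_b(u)=\langle u;a-b\rangle$. Two convex functions with a linear sum are both affine, which contradicts smoothness. $\square$

## 3 The number of center lines

### 3.1 Structure of separation graphs

The first lemma is the classical fact that two disjoint convex sets have two outer common tangents, in the form we need.

**Lemma 3** *If $K_i\cap K_k=\emptyset$, then $X_{ik}=\{u\in\mathbb S:L_i(u)>L_k(u)\}$ and $X_{ki}$ are the two open arcs obtained by removing two points from $\mathbb S$.*

*Proof* A common translation does not change $L_i-L_k$. We may therefore choose orthonormal coordinates with $K_i\subset\{x_1>0\}$ and $K_k\subset\{x_1<0\}$. Then $L_i(s,\pm1)$ is strictly increasing in $s$, and $L_k(s,\pm1)$ is strictly decreasing. Also $L_i-L_k$ is negative at $(-1,0)$ and positive at $(1,0)$. So it has exactly one zero on each half circle joining these two points. $\square$

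**Lemma 4** *Let $G$ be a separation graph of a family of non-empty compact convex sets.*

1. *$G$ has no clique of five vertices.*
2. *The vertices of any clique of size four can be numbered $1,2,3,4$ so that some non-zero vectors $v_1,v_2,v_3$ with $v_1+v_2+v_3=0$ satisfy*
$$U_i(v_j)\ \ge\ L_j(v_j)\ >\ U_4(v_j)\qquad\text{for all } i,j\in\{1,2,3\}.\tag{5}$$

*Proof* Fix a clique of at least four vertices. All indices below belong to it. Choose $u_{ij}\in S_{ij}$ with $u_{ji}=-u_{ij}$. Since the arcs of different edges are disjoint, $u_{ij}$ lies in no $S_{kl}$ with $(k,l)\ne(i,j)$. In particular, for $k\ne i$,
$$L_k(u_{ij})\le U_j(u_{ij})<L_i(u_{ij}),$$
where the first inequality is trivial if $k=j$. The set $V_i=\{u_{ij}:j\ne i\}$ therefore satisfies
$$V_i\subset X_{ik}\qquad\text{for all }k\ne i.\tag{6}$$
Call $i$ *central* if $0\in\operatorname{conv}V_i$.

*At most one vertex is central.* The arcs $X_{ik}$ and $X_{ki}$ lie strictly on opposite sides of the line through their endpoints. By (6), $\operatorname{conv}V_i$ and $\operatorname{conv}V_k$ are disjoint.

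*At most three vertices are not central.* If $i$ is not central, $V_i$ is contained in a closed arc $J_i$ of length less than $\pi$ with endpoints in $V_i$. We claim that $J_i\subset X_{ik}$ for $k\neq i$. Both endpoints of $J_i$ lie in $X_{ik}$, so otherwise $J_i$ would contain the whole complement of $X_{ik}$. It would then contain both $u_{ik}$ and $u_{ki}=-u_{ik}$, which its length forbids. Hence the arcs $J_i$ are pairwise disjoint.

Suppose that there are four of them, say $J_1,J_2,J_3,J_4$ in cyclic order. The arc $-J_1$ misses $J_1$, and it contains $u_{21}\in J_2$ and $u_{41}\in J_4$. It therefore contains $J_3$ in its interior, so $J_1$ is strictly longer than $J_3$. Exchanging the roles of $1$ and $3$ gives a contradiction.

This proves part 1. It also shows that a clique of size four has a central vertex, which we number $4$. The vectors $u_{14},u_{24},u_{34}$ are pairwise non-parallel and have $0$ in their convex hull. Suitable positive multiples $v_1,v_2,v_3$ of them thus sum to zero. Finally, (5) holds because $u_{j4}\in S_{j4}$, while $u_{j4}\notin S_{ji}$ for $i\le 3$. $\square$

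### 3.2 Upper bounds

**Lemma 5** *Suppose that an instance has distortion $\lambda$, and that some separation graph of its optimal balls contains a clique of four vertices. Then $\lambda>(1+\sqrt7)/2$. If all the gauges are norms, then $\lambda>2$.*

*Proof* Number the four points $a_1,\dots,a_4$ as in Lemma 4, write $h_i$ for $h_{a_i}$, and translate so that $a_4=0$. Let $i,j,k$ range over $\{1,2,3\}$. By (4) and (5),
$$\langle v_i;a_i\rangle-h_i(-v_i)>h_4(v_i),\qquad \langle v_j;a_i\rangle+h_i(v_j)>h_4(v_j)\quad(j\ne i).$$
Add these nine inequalities. The scalar products cancel because $v_1+v_2+v_3=0$, and we obtain
$$P>T+3S,\tag{7}$$
where
$$P=\sum_{i\ne j}h_i(v_j),\qquad T=\sum_ih_i(-v_i),\qquad S=\sum_jh_4(v_j).$$
Since $h_i(v_j)\le\lambda h_4(v_j)$, we have $P\le2\lambda S$.

For norms, $h_i(v_j)\le\lambda h_j(v_j)=\lambda h_j(-v_j)$, so $P\le2\lambda T$. Dividing (7) by $P$ gives $1>\frac1{2\lambda}+\frac3{2\lambda}$, that is, $\lambda>2$.

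For general gauges and $\{i,j,k\}=\{1,2,3\}$, subadditivity gives
$$h_i(v_j)\le h_i(-v_i)+h_i(-v_k)\le h_i(-v_i)+\lambda h_k(-v_k).$$
Summing over the six ordered pairs $(i,j)$ yields $P\le2(1+\lambda)T$. Now (7) gives $1>\frac1{2(1+\lambda)}+\frac3{2\lambda}$. This is equivalent to $2\lambda^2-2\lambda-3>0$, so $\lambda>(1+\sqrt7)/2$. $\square$

Turán's theorem [14] states that, among the graphs on $n$ vertices without a clique of $r+1$ vertices, the complete $r$-partite graph with parts as equal as possible is the only one with the largest number of edges. This number is $\lfloor n^2/3\rfloor$ for $r=3$ and $\lfloor3n^2/8\rfloor$ for $r=4$.

**Theorem 6** *The center lines of an instance with $n$ points and distortion at most $\lambda$ form at most $M(n,\lambda)$ connected components. If all gauges are smooth, there are at most $M(n,\lambda)$ center lines.*

*Proof* By Lemma 2 the second statement follows from the first. Let $c$ be the number of components. We may assume $c\ge2$, so the optimal balls have a separation graph with $c$ edges. It has no clique of five vertices by Lemma 4. When $\lambda\le\lambda^*$ it has no clique of four vertices by Lemma 5. Turán's theorem settles all cases with $\lambda>1$.

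Let $\lambda=1$, and write $h$ for the common function $h_a$. Put
$$w(u)=\max_{a\in A}\langle u;a\rangle-\min_{a\in A}\langle u;a\rangle.\tag{8}$$
By (3), (4) and Lemma 2, the function $h(u)+h(-u)-w(u)$ is non-positive, and it vanishes exactly in the directions of $Z$. The normals of the edges of $\operatorname{conv}A$ and their negatives cut the plane into sectors on which $w$ is linear. On each sector the function is convex, so if it vanishes at an interior point it vanishes on the whole sector. Every component of $Z$ thus contains the normal direction of an edge, and $c\le n$. $\square$

### 3.3 Tight configurations

To attain these bounds we first build polygonal instances in which every direction is optimal. Rounding the gauges will then leave finitely many center lines.

A *fan of order* $N\ge3$ is a cyclic sequence of non-zero vectors $u_1,\dots,u_{2N}$, with distinct directions in counterclockwise order, such that $u_{k+N}=-u_k$. Its *sectors* are the cones $C_k$ spanned by $u_k$ and $u_{k+1}$. A *fan function* is a function on $\mathbb R^2$ that is linear on each sector. It is determined by its values at the $u_k$, and these can be chosen freely.

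A fan function $g$, positive away from the origin, is a *fan gauge* if $\{g\le1\}$ is a convex polygon with a vertex on the ray of every $u_k$. Equivalently, the gradient of $g$ jumps by a positive multiple of $u_k^\perp$ when $u_k$ is crossed counterclockwise, where $\perp$ denotes rotation by $\pi/2$. This property survives small changes of the values $g(u_k)$. At a vector $u_k=u_{k-1}+u_{k+1}$ the condition reads
$$g(u_k)<g(u_{k-1})+g(u_{k+1}).\tag{9}$$

Take a fan, an odd fan function $\varphi$, a finite set $A$, and a fan gauge $g_a$ for each $a\in A$. Put
$$f_a(u)=\langle u;a\rangle-\varphi(u),$$
and say that $a$ is *tight* at $u$ if $f_a(u)=g_a(u)$. These data form a *tight configuration* if

- (T1) $f_a(u_k)\le g_a(u_k)$ for all $a$ and $k$;
- (T2) for each $k$ exactly one point $\sigma(k)\in A$, called the *owner* of $C_k$, is tight at both $u_k$ and $u_{k+1}$.

Since $f_a$ is odd and $g_a$ is positive, no point is tight at two opposite fan vectors. In particular $\sigma(k)\ne\sigma(k+N)$. The *graph* of the configuration has vertex set $A$ and the $N$ edges $\{\sigma(k),\sigma(k+N)\}$, $k=1,\dots,N$.

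The *distortion* of the configuration is the largest ratio $g_a(u)/g_b(u)$, which is attained at a fan vector. The configuration is *symmetric* if every $g_a$ is even.

**Lemma 7** *Given a tight configuration of order $N$ on $A$, there are smooth gauges for which $A$ has exactly $N$ center lines. Their distortion can be taken arbitrarily close to that of the configuration. They can be taken to be norms if the configuration is symmetric, and to be equal if the $g_a$ are equal.*

*Proof* Replace each edge of each polygon $\{g_a\le1\}$ by the short circular arc of radius $\rho$ that has the same endpoints and bulges outward. For large $\rho$ this gives a strictly convex body. Its gauge $\tilde g_a$ equals $g_a$ at the fan vectors and is strictly smaller in the interior of each sector. It tends to $g_a$ uniformly on $\mathbb S$ as $\rho\to\infty$.

Define $\gamma_a$ by $\gamma_a^\circ(u)=\tilde g_a(-u)$. These gauges are smooth, and the claims on distortion, symmetry and equality follow at once.

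Applying (T1) at $u_k$ and at $-u_k$, formula (2) gives $\Psi(u_k,\varphi(u_k))\le1$. Conversely, let $0\ne u\in C_k$, $a=\sigma(k)$ and $b=\sigma(k+N)$. By linearity $a$ is tight at $u$ and $b$ is tight at $-u$. Hence $\langle u;a-b\rangle=g_a(u)+g_b(-u)$, and for every $\beta$
$$\Psi(u,\beta)\ge\max\left\{\frac{\langle u;a\rangle-\beta}{\tilde g_a(u)},\frac{\beta-\langle u;b\rangle}{\tilde g_b(-u)}\right\}\ge\frac{g_a(u)+g_b(-u)}{\tilde g_a(u)+\tilde g_b(-u)}\ge1.$$
The last inequality is strict in the interior of $C_k$. Thus $z^*=1$, so Assumption 1 holds. By Lemma 2 the center lines are exactly the $N$ lines $H(u_k,\varphi(u_k))$. $\square$

*Duplicating* a vertex $c$ of a graph means replacing it by two vertices $c_1,c_2$, and replacing each edge $\{c,b\}$ by $\{c_1,b\}$ and $\{c_2,b\}$. The next lemma carries out this operation geometrically, at almost no cost in distortion.

**Lemma 8** *Let a tight configuration have graph $G$, and let $c\in A$. The graph obtained from $G$ by duplicating $c$ is the graph of a tight configuration whose distortion is arbitrarily close to the original one. The new configuration can be taken symmetric if the original one is.*

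*Proof* If $c$ owns a sector, it does not own the opposite one. The sectors owned by $c$ therefore form runs that do not close up. Colour the fan vectors bounding them alternately $1$ and $2$ along each run. Every sector owned by $c$ then has one bounding vector of each colour. Since $c$ is tight at every coloured vector, the negative of a coloured vector is not coloured.

For each $k$ with $\sigma(k)=c$, add to the fan the vectors $\pm w_k$, where $w_k=u_k+u_{k+1}$. Replace $c$ by two copies $c_1,c_2$, for the moment at the same position and both with fan gauge $g_c$. For small $\varepsilon>0$ define fan functions on the new fan by
$$\begin{aligned}
\varphi'(\pm w_k)&=\varphi(\pm w_k)\mp\varepsilon,\\
g'_a(\pm w_k)&=g_a(\pm w_k)-\varepsilon&&\text{for }a\in A\setminus\{c\},\\
g'_{c_i}(\pm w_k)&=g_c(\pm w_k)+\varepsilon,\\
g'_{c_i}(\pm u)&=g_c(\pm u)+2\varepsilon&&\text{for }u\text{ of colour }3-i.
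\end{aligned}$$
All other values at fan vectors are retained. Then $\varphi'$ is odd, and even functions remain even.

Each $g'$ is a fan gauge for small $\varepsilon$. Indeed, its gradient jumps at the old fan vectors tend to the original ones as $\varepsilon\to0$, and (9) holds at $\pm w_k$ with slack $\varepsilon$.

To check (T1) and locate the equalities, note that $f'_a(\pm w_k)=f_a(\pm w_k)\pm\varepsilon$.

- At an old fan vector nothing changes for $a\ne c$. The copy $c_i$ satisfies (T1). It is tight where $c$ was tight, except at the vectors of colour $3-i$.
- At $w_k$ both copies are tight. For $a\ne c$, (T1) and (T2) give $f_a(w_k)<g_a(w_k)$, and this stays strict for small $\varepsilon$.
- At $-w_k$ the point $b=\sigma(k+N)$ stays tight, since both sides decrease by $\varepsilon$. For every other point the inequality was strict, and it stays so.

Consequently the half of $C_k$ adjacent to the vector of colour $i$ has the unique owner $c_i$. Both halves of $-C_k$ have the unique owner $b$, and every undivided sector keeps its unique owner. So (T2) holds, and the graph is the required one.

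It remains to separate the two copies. Move $c_2$ by a small vector $x\ne0$. For every fan vector $u$ at which $c_2$ was tight, add $\langle u;x\rangle$ to both $g'_{c_2}(u)$ and $g'_{c_2}(-u)$. This is unambiguous, because $c_2$ is not tight at opposite vectors. It preserves the equalities in (T1), and it preserves evenness. For small $x$ it also preserves the strict inequalities and the fan gauge property, and all points are now distinct. The change in distortion tends to zero with $\varepsilon$ and $x$. $\square$

### 3.4 Sharpness of the bounds

Two starting configurations suffice.

*Example 9* Let $A$ be the vertex set of a convex $n$-gon with no two parallel edges. The unit edge normals and their negatives form a fan of order $n$, and the function $w$ of (8) is an even fan gauge. Take
$$g_a=\frac w2\quad(a\in A),\qquad\varphi(u)=\frac12\Big(\max_{a\in A}\langle u;a\rangle+\min_{a\in A}\langle u;a\rangle\Big).$$
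Then (T1) holds, and $a$ is tight at $u$ exactly when it maximizes $\langle u;\cdot\rangle$ over $A$. This gives (T2), so we have a symmetric tight configuration of distortion $1$.

For $n=3$ its graph is a triangle. Indeed, the gradient of $w$ on $C_k$ is $\sigma(k)-\sigma(k+3)$, and these six gradients are distinct. $\square$

*Example 10* Fix $\mu$ with $(1+\sqrt7)/2<\mu\le2$. We construct tight configurations whose graph is complete on four vertices and whose distortion tends to $\mu$. They are symmetric when $\mu=2$.

Put $t=2\mu-3\in(0,1]$ and $R=2\mu-2$. With indices modulo $6$, let
$$(s_0,s_1,s_2,s_3,s_4,s_5)=(t,\ \mu,\ \mu t,\ 1,\ \mu t,\ \mu).$$
The inequality $2\mu^2-2\mu-3>0$ is equivalent to $\mu<t+\mu t$, and it implies $\mu t>3-\mu\ge1$. It follows that
$$t\le1\le\mu t,\qquad s_j<s_{j-1}+s_{j+1}\quad\text{for all }j.\tag{10}$$

*The data.* Write $e(\theta)=(\cos\theta,\sin\theta)$. For small $\alpha>0$ take the fan of order $6$ and the odd fan function given by
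$$u_j^\pm=e(j\pi/3\pm\alpha),\qquad\varphi(u_j^\pm)=(-1)^j.$$
The four points are the origin $o$ and $a_i=R\,e(2\pi i/3)$ for $i=0,1,2$.

Let $g_o=1$ at all twelve fan vectors. This is an even fan gauge, since its polygon is inscribed in a circle. Define
$$g_{a_0}(u_j^\pm)=s_j+\delta_j\pm\frac{s_{j+1}-s_{j-1}}{\sqrt3}\,\sin\alpha,$$
where $\delta_0=\delta_3$ and $\delta_1=\delta_2=\delta_4=\delta_5$ are determined by
$$g_{a_0}(u_0^\pm)=R\cos\alpha-1,\qquad g_{a_0}(u_1^-)=R\cos(\pi/3-\alpha)+1.\tag{11}$$
Since $R-1=s_0$ and $R/2+1=s_1$, all $\delta_j$ tend to $0$ with $\alpha$. The function $g_{a_0}$ is invariant under reflection in the first axis. It is even when $\mu=2$, because then $s_{j+3}=s_j$.

Let $g_{a_1}$ and $g_{a_2}$ be obtained from $g_{a_0}$ by the rotations through $2\pi/3$ and $4\pi/3$. These rotations preserve the fan and $\varphi$.

*Convexity.* Put $e_j=e(j\pi/3)$ and let $\alpha\to0$. Consider the three consecutive sectors separated by $u_j^-$ and $u_j^+$. The gradients of $g_{a_0}$ on them tend to $s_je_j+\kappa e_j^\perp$, where in turn
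$$\kappa=\frac{s_j-2s_{j-1}}{\sqrt3},\qquad\frac{s_{j+1}-s_{j-1}}{\sqrt3},\qquad\frac{2s_{j+1}-s_j}{\sqrt3}.$$
Both increments equal $(s_{j-1}+s_{j+1}-s_j)/\sqrt3$, which is positive by (10). So $g_{a_0}$ is a fan gauge for small $\alpha$.

*Tightness.* We have $f_{a_0}(u_j^\pm)=R\cos(j\pi/3\pm\alpha)-(-1)^j$. By (11) and reflection, $a_0$ is tight at $u_5^+,u_0^-,u_0^+,u_1^-$. Since $s_2>s_0$,
$$f_{a_0}(u_1^+)<f_{a_0}(u_1^-)=g_{a_0}(u_1^-)<g_{a_0}(u_1^+),$$
and by reflection the inequality in (T1) is also strict at $u_5^-$. For $j=2,3,4$ and small $\alpha$, the values $f_{a_0}(u_j^\pm)$ are negative. The points $a_1,a_2$ are handled by rotation. Finally, $f_o=-\varphi$ satisfies (T1), and $o$ is tight at $u_j^\pm$ exactly when $j$ is odd.

Thus (T1) and (T2) hold. Starting from the sector between $u_5^+$ and $u_0^-$, the owners are
$$a_0,\ a_0,\ a_0,\ o,\ a_1,\ a_1,\ a_1,\ o,\ a_2,\ a_2,\ a_2,\ o.$$
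Pairing entries six places apart gives each of the six pairs of points once.

*Distortion.* At $u_j^\pm$ the values of the four fan gauges tend, in some order, to $t,\mu t,\mu t,1$ for even $j$, and to $\mu,\mu,1,1$ for odd $j$. By (10) the distortion tends to $\mu$. $\square$

**Theorem 11** *Let $n\ge3$ and $\lambda\ge1$. Among the instances with $n$ non-collinear points, smooth norms and distortion at most $\lambda$, the largest number of center lines is $M(n,\lambda)$ with $\lambda^*=2$. For smooth gauges it is $M(n,\lambda)$ with $\lambda^*=(1+\sqrt7)/2$. If $\lambda>1$, the maximum is attained by an instance of distortion strictly less than $\lambda$.*

*Without smoothness, the same statements hold for the number of connected components of the set of center lines.*

*Proof* The upper bounds are Theorem 6, so it suffices to exhibit smooth instances. For $\lambda=1$ apply Lemma 7 to Example 9.

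For $\lambda>1$ start from Example 9 with three points. Applying Lemma 8 a total of $n-3$ times, we obtain a symmetric tight configuration of distortion less than $\lambda$ whose graph is the balanced complete tripartite graph on $n$ vertices. Its order is $\lfloor n^2/3\rfloor$. Lemma 7 gives smooth norms, of distortion less than $\lambda$, with that many center lines. This also settles $n=3$ for every $\lambda>1$.

For $\lambda>\lambda^*$ and $n\ge4$ start instead from Example 10. Take $\mu=2$ for norms, and $\lambda^*<\mu<\min\{\lambda,2\}$ for gauges. Choose $\alpha$ so small that the distortion is less than $\lambda$. After $n-4$ duplications the graph is the balanced complete four-partite graph. Lemma 7 then gives $\lfloor3n^2/8\rfloor$ center lines, with distortion still less than $\lambda$. $\square$

The extremal instances also limit algorithms. Suppose that a method is given $A$ but learns about the gauges only by *queries*. A query is a vector $u\ne0$, and the answer consists of the values and subdifferentials of all the $\gamma_a^\circ$ at $\pm u$. For a common gauge $n$ queries suffice, one for each edge normal of $\operatorname{conv}A$, by the proof of Theorem 6.

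**Corollary 12** *Let $n\ge3$ and $\lambda>1$. A deterministic method that returns a center line of every instance with $n$ points, smooth norms (respectively gauges) and distortion at most $\lambda$ needs at least $M(n,\lambda)-1$ queries in the worst case.*

*Proof* Run the method on an extremal instance of distortion less than $\lambda$, and suppose that it makes fewer queries. Then two center lines $H,H'$ have normal directions that were not queried. Choose disjoint closed neighbourhoods $W,W'\subset\mathbb P$ of these directions that contain no queried direction.

Each dual unit ball is strictly convex. By intersecting it with two large discs we can therefore remove arbitrarily small caps around its two boundary points in the normal direction of $H$. For norms we do this symmetrically. The new gauges are smooth. If the caps are small enough, the distortion is less than $\lambda$ and the duals are unchanged in the directions outside $W$.

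By (2), the value of $\Psi$ at $H$ has strictly decreased, while it is unchanged at all lines with normal outside $W$. So every center line of the new instance has its normal in $W$. In the same way we obtain an instance all of whose center lines have their normals in $W'$. The method receives the same answers on both instances, and so fails on one of them. $\square$

### 3.5 Connection with known results

The case $\lambda=1$ rests on the familiar fact that, for a common unweighted distance, it suffices to inspect the edge directions of the convex hull [7, 13]. It is included for comparison.

For mixed smooth gauges, Theorem 5 of [12] shows that every center line is at maximum distance from at least three points, but the number of center lines is not considered there. The enumeration in Sect. 3.3 of [12] assumes a common gauge. Corollary 12 shows that dropping this assumption, however slightly, raises the number of directions that must be examined in the plane from linear to quadratic.

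Several of our tools come from the study of disjoint convex sets.

- Counting transversals through the directions that separate pairs of sets goes back to Katchalski, Lewis and Zaks [8] and to Wenger [15]. By itself this gives the bound $\binom n2$.
- The use of outer common tangents, as in Lemma 3, is central to the theorem of Edelsbrunner and Sharir [4]; see also [5].
- Part 1 of Lemma 4 can also be deduced from that theorem. A clique of five vertices would give five disjoint sets whose transversals form ten components, more than $2\cdot5-2$. Our direct proof also yields part 2, on which both thresholds depend.

Vertex duplication is the operation used in Zykov's proof [16] of Turán's theorem. Lemma 8 shows that it can be realized by points and norms.

## 4 Line transversals to overlapping convex sets

Lemmas 1 and 4 do not involve gauges, and so they apply to any family of compact convex sets.

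**Theorem 13** *Let $K_1,\dots,K_n$, with $n\ge2$, be non-empty compact convex sets in the plane.*

1. *Their line transversals form at most $\lfloor3n^2/8\rfloor$ connected components.*
2. *The bound is attained for every $n$. For $n\ge3$ there are smooth, centrally symmetric convex bodies with exactly $\lfloor3n^2/8\rfloor$ transversals.*
3. *If $n\ge4$ and the bound is attained, the family splits into four classes, with sizes differing by at most one, such that sets from different classes are disjoint.*

*Proof* Let $c$ be the number of components. If $c\le1$ the bound holds. Otherwise Lemma 1 gives a separation graph with $c$ edges, and by Lemma 4 it has no clique of five vertices. Turán's theorem gives part 1. Its uniqueness statement gives part 3, since adjacent sets are disjoint.

Part 2 is trivial for $n=2$. For $n\ge3$ take the optimal balls of an extremal instance of Theorem 11 with norms and $\lambda>2$, and apply Lemma 2. $\square$

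For pairwise disjoint sets and $n\ge4$ the maximum is $2n-2$ [4, 8]. The two maxima agree at $n=4$, and overlapping sets allow strictly more components for every $n\ge5$. For unrestricted convex sets we are not aware of an earlier upper bound below $\binom n2$, or of an earlier quadratic lower bound.

## 5 Concluding remarks

We have determined the largest number of center lines of $n$ points with smooth norms or smooth gauges, for every $n\ge3$ and every bound on the distortion. For $\lambda>1$ the answer is a Turán number, and the only effect of asymmetry is to move the threshold from $2$ to $(1+\sqrt7)/2$.

All our results concern the unconstrained problem in the plane. The proof of Lemma 4 uses the cyclic order of directions, and in $\mathbb R^d$ the separation graph would presumably have to be replaced by a hypergraph. It remains open whether the maximum number of center hyperplanes then also changes only at finitely many values of the distortion, independent of $n$. The exact count under the side constraints of [12] is open even in the plane.
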